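# The price of unknown parameters in sparse stochastic block models: a √K-competitive algorithm and a low-degree lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does an efficient community recovery algorithm lose by not knowing the connectivity matrix? We study block models on $n$ vertices in which every community has probability at least $1/K$, with $K\le n^{1/10}$. The connection probabilities are within a constant factor of one another, and the degrees are of order between $\sqrt K$ and $\sqrt n$. We give one polynomial-time algorithm, whose only input is the graph, with the following guarantee in every such model. With high probability, it separates any two communities that a polynomial of degree $\sqrt n$, built from the true parameters, can tell apart in a graph that is sparser by a factor $\sqrt K\,\mathrm{polylog}(n)$.

We also give a family of models in which average degree of order $K^2\log n$ suffices for exact recovery, in polynomial time with the parameters and by exhaustive search without them. Without the parameters, polynomials of degree $K$ fail at average degree $o(K^{5/2})$. Under the low-degree heuristic, the worst-case computational price of unknown parameters in this regime is therefore $\sqrt K$, up to logarithmic factors.

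## 1 Introduction

### 1.1 The problem of unknown parameters

Someone who clusters a network rarely knows how its groups interact. Lemhadri and Emin [1] addressed this by applying the PECOK relaxation of $K$-means [2] to the matrix of common neighbors. Their program needs only the number of communities, and it succeeds for any connectivity matrix whose rows are far enough apart.

Their result leaves open what this generality costs. A method designed for one connectivity matrix can use its structure, and may succeed when the rows are much closer. We ask whether a single parameter-free method can compete with all such tailored methods, and by what factor.

### 1.2 The stochastic block model with many communities

For a fixed number of communities, exact recovery costs nothing extra: Abbe and Sandon reach the information-theoretic threshold efficiently, with or without the parameters [3, 4]. When the number of communities grows, efficient algorithms are believed to stop short of that threshold. The relevant benchmark is then an *efficient* method that knows the parameters. We model such methods by low-degree polynomials, and we measure the cost by the factor by which the average degree must be multiplied.

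### 1.3 Our approach

We work with at most $n^{1/10}$ communities, comparable connection probabilities and degrees up to $\sqrt n$; the exact assumption is in Section 3.2.

Our algorithm refines a partition of the vertices, computing common neighbors separately for each cell, until no cell can be cut. The main idea is that the final partition is itself a hardness certificate. It shows that, in a graph $\sqrt K\,\mathrm{polylog}(n)$ times sparser, the communities left unseparated cannot be distinguished by polynomials of degree $\sqrt n$ that know the model (Theorem 1). We never need to compute the threshold of the model at hand. An explicit family then shows that, under the low-degree heuristic, the factor $\sqrt K$ cannot be improved beyond logarithms (Theorem 2).

## 2 The stochastic block model

### 2.1 Definitions and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_{i:}$ for the $i$-th row of $A$. The model $\mathrm{SBM}(n,\pi,Q)$ is as follows.

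- The labels $g_1,\dots,g_n$ are independent with law $\pi$ on a finite set. The communities are $G_a=\{i:g_i=a\}$.
- Given the labels, the edge indicators $X_{ij}$, $i<j$, are independent Bernoulli variables with means $Q_{g_ig_j}$, where $Q$ is symmetric.

Put $K=1/\min_a\pi_a$, $m=n/K$ and $Q_\infty=\max_{a,b}Q_{ab}$. There are at most $K$ communities, and exactly $K$ if $\pi$ is uniform. The *normalized membership matrix* of a partition is the orthogonal projector onto the vectors that are constant on its cells. For the true partition we denote it by $B^*$.

Our benchmark is the following test. For each community, fix one vertex other than vertex 1, called an *anchor*, and give it that label. Give vertex 1 the label $a$, and draw the remaining labels from $\pi$. Let $\mathbb P_a$ be the resulting law of $X$, and set
$$\mathrm{Adv}_D(a,b;Q)=\sup_{\deg f\le D}\frac{\mathbb E_af(X)-\mathbb E_bf(X)}{\sqrt{\mathrm{Var}_b f(X)}}.$$
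The polynomial $f$ may depend on $\pi$, $Q$, $a$, $b$ and the anchors. If the advantage tends to zero, no polynomial of degree $D$ even weakly separates the two hypotheses. The *low-degree heuristic* reads this as computational hardness [5, 6]. We use the heuristic only to interpret our theorems, which are unconditional.

### 2.2 Earlier work

Three lines of work are relevant.

- **Parameter-free algorithms.** For fixed $K$, optimal procedures appear in [4, 7]. For growing $K$ and general $Q$, spectral guarantees depend on eigenvalues or row separations [8, 9]. The guarantees for relaxed $K$-means [1, 10] require a normalized squared row separation of order at least $K$.
- **Low-degree lower bounds.** Estimation is hard below the Kesten–Stigum threshold for fixed $K$ [6], and the planted partition model with growing $K$ is treated in [11, 12]. For spiked matrices, Li [13] and Fu, Jones, Sohn and Wein [14] prove lower bounds at the fixed point of approximate message passing, where partial recovery is possible. Our lower bounds use the dual certificate method of [6]. As in [13], we condition on side information, and as in [14], the certificate is a sum over histories.
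- **Unknown signs.** Lei, Zhang and Zhu [15] study a two-community network with $T$ layers. They show that not knowing which layers are assortative costs a factor $\sqrt T$ in density, in the low-degree sense. The family in Theorem 2 adapts their mechanism to a single graph.

Our algorithm also borrows standard tools: recursive spectral projection [16], Gram matrices without diagonal bias [17], region growing [18], multiplicative reweighting to limit overlaps [19], and description-length arguments for reusing data [20].

## 3 Main results

### 3.1 The refinement algorithm

Put $\ell=\lceil\log_2n\rceil$ and $w=\ell^5$. Let $\rho$ be the smallest integer power of 2 that is at least $\ell$ times the edge density of $X$.

**Splitting the edges.** We distribute the edges among directed graphs called *copies*, each with a rate $\theta$. Independently, each edge $\{i,j\}$ becomes the arc $i\to j$ of a given copy with probability $\theta$, and its arc $j\to i$ with probability $\theta$. These outcomes are mutually exclusive across all copies, and with the remaining probability the edge is discarded. A copy is stored as its adjacency matrix divided by $\theta\sqrt\rho$. The copies are:

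- $Y^{\rm route},Y^{\rm halo},Y^{\rm spec},Y^{\rm probe}$, and $U^h_1,U^h_2$ for $0\le h\le\ell$, all with rate $\ell^{-2}$;
- $V_1^t,V_2^t$ for $1\le t\le\sqrt n$, with rate $\ell^{-2}/t$.

The rates sum to $O(1/\ell)$. For a unit vector $v$, let $\bar v$ be $v$ with all coordinates of modulus above $\sqrt\rho$ set to zero. Vertex $i$ has two *scores*,
$$r_i(v)=\langle Y^{\rm route}_{i:},\bar v\rangle,\qquad z_i(v)=\langle Y^{\rm halo}_{i:},\bar v\rangle .$$
Let $E$ be the span of the right singular vectors of $Y^{\rm spec}$ with singular value above $\ell^4\sqrt n$. Let $I_t$ be the $t$-th block of $\lfloor\sqrt n\rfloor$ consecutive vertices.

**State.** In round $t$ the vertices are partitioned into $t$ cells. Each cell $C$ carries a set $C^+\subseteq[n]$, its *halo*. Initially $C=C^+=[n]$. If $i$ lies in $\mu_i$ halos, its weight is $\omega_i=2^{\mu_i}$, and $\omega(S)=\sum_{i\in S}\omega_i$.

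Let $B$ be the normalized membership matrix of the cells, and $B'$ the projector onto $\mathrm{range}(B)+E$. Let $J_C$ be the $|C|\times n$ matrix that restricts a vector to $C$ and subtracts its mean there.

**Candidates.** The candidates of round $t$ are the following vectors, normalized to unit length. Zero vectors are dropped.

1. *Common neighbors.* For each cell $C$, let $h=\lceil\log_2|C|\rceil$ and $A_k=J_CU_k^h$. Take $A_1^\top u$, where $u$ is a top left singular vector of $A_1A_2^\top$.
2. *Degree profiles.* For each cell $C$, let $A_k=J_CV_k^tB$. Take a top right singular vector of $A_1^\top A_2$.
3. *Probes.* For all $i,j\in I_t$, take $B'(Y^{\rm probe}_{i:}-Y^{\rm probe}_{j:})$.

**Cuts.** A cell $C$, a candidate $v$ and an integer $\tau$ define
$$C_L=\{i\in C:r_i(v)\le\tau\},\qquad C_R=C\setminus C_L,$$
$$C_L^+=\{i\in C^+:z_i(v)\le\tau+2w\},\qquad C_R^+=\{i\in C^+:z_i(v)\ge\tau-2w\}.$$
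This cut is *admissible* if $C_L$ and $C_R$ are nonempty and
$$\omega(C_L^+\cap C_R^+)\le\ell^{-3}\min\{\omega(C_L^+),\omega(C_R^+)\}.\tag{1}$$
The algorithm applies the first admissible cut in a fixed ordering, replacing $(C,C^+)$ by $(C_L,C_L^+)$ and $(C_R,C_R^+)$. It stops when no cut is admissible or $t=\lfloor\sqrt n\rfloor$.

**Output.** Declare $i\sim j$ if $|r_i(v)-r_j(v)|\le2w$ for every candidate $v$ of the last round.

The algorithm runs in polynomial time and uses none of $K$, $\pi$ and $Q$.

### 3.2 Guarantees

**Assumption.** For a fixed constant $\kappa$,
$$K\le n^{1/10},\qquad \sqrt K\le nQ_\infty\le\sqrt n,\qquad \min_{a,b}Q_{ab}\ge Q_\infty/\kappa .$$

**Remark 1.** Nothing is assumed about assortativity, rank, eigenvalues or row separation. The lower bound on $nQ_\infty$ only excludes cases in which the sparser graph of Theorem 1 has vanishing average degree.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds under the Assumption, with probability $1-o(1)$ uniformly in $(\pi,Q)$. Let $\varepsilon=(\sqrt K\log^{c_0}n)^{-1}$. The algorithm outputs $i\sim j$ whenever $g_i=g_j$. It outputs $i\not\sim j$ whenever the labels $a=g_i$ and $b=g_j$ satisfy*
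$$\mathrm{Adv}_{\sqrt n}(a,b;\varepsilon Q)\ge\frac1{\log n}\tag{2}$$
*or*
$$\sum_{a'}|G_{a'}|(Q_{aa'}-Q_{ba'})^2\ge KQ_\infty\log^{c_0}n.\tag{3}$$
*In particular, recovery is exact if every pair $a\ne b$ satisfies (2) or (3).*

For the converse, let $K=2L$ and let $\pi$ be uniform on $[L]\times\{\pm1\}$. A label consists of a *class* and a *sign*. For a symmetric matrix $W\in\{\pm1\}^{L\times L}$, define
$$Q^W_{(a,x),(b,y)}=\frac dn\Big(1+\frac{a+b+W_{ab}\,xy}{K}\Big).$$

**Theorem 2.** *There is an absolute constant $c_1$ such that the following holds for $4\le K\le n^{1/10}$ and $0<d\le\sqrt n/3$.*

1. *Let $d\ge c_1K^2\log n$, with $d$ and $K$ known. For every $W$, exact recovery succeeds with probability $1-o(1)$, in polynomial time if $W$ is given and in time $2^{K^2}\mathrm{poly}(n)$ otherwise.*
2. *Let $W$ be uniformly random and hidden, so that the laws defining $\mathrm{Adv}_D$ are averaged over $W$. If $D\le K^2$ and $c_1d\sqrt{K+D}\le K^3$, then*
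$$\mathrm{Adv}_D\big((1,+),(1,-)\big)^2\le c_1d\sqrt{K+D}/K^3 .$$
3. *If $d\ge K^{5/2}\log^{c_1}n$, then for every $W$ the algorithm of Section 3.1 achieves exact recovery with probability $1-o(1)$.*

**Remark 2.** Taking $D=K$ in part 2 gives failure for $d=o(K^{5/2})$, whereas $d\asymp K^2\log n$ suffices with $W$ known. This gap is meaningful once $K\gg\log^4n$. At $D=K^2$ the barrier falls to $d\asymp K^2$, in line with the exhaustive search of part 1.

## 4 Comparison with previous results

Under our Assumption, the conditions of [1, 10] amount, up to logarithmic factors, to requiring (3) for every pair. Theorem 1 retains that guarantee up to logarithms and adds (2). The earlier results do cover ranges of $K$ and $Q$ that we exclude, and for particular models, such as planted partitions, sharper results are known [11].

The family $Q^W$ shows the difference. Its smallest squared row separation, in the sense of (3), is of order $d^2/(nK^2)$. For typical $W$, the part of the mean matrix that carries the signs has norm of order $dK^{-3/2}$, against noise of order $\sqrt d$. Up to logarithms, this gives the following table.

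| Method | Average degree |
|---|---|
| Relaxed $K$-means, as guaranteed by [1, 10] | $K^3$ |
| Sign eigenvalues exceed the noise | $K^3$ |
| Our parameter-free algorithm | $K^{5/2}$ |
| Barrier for degree-$K$ polynomials without $W$ | $K^{5/2}$ |
| Polynomial time with $W$, or exhaustive search without it | $K^2$ |

The closest earlier separation is that of [15], which concerns a particular multi-layer model. The main new point here is Theorem 1, which bounds the loss for every connectivity matrix satisfying the Assumption. To our knowledge, no earlier algorithm has been compared instance by instance with a computational lower bound when $K$ grows and $Q$ is general.

## 5 Proofs

Throughout, $n$ is large. We write $x\lesssim y$ if $x\le\ell^{O(1)}y$, with an absolute exponent that does not depend on $c_0$ or $c_1$.

### 5.1 Proof of Theorem 1

Put $\gamma=K^{-1/2}$. By Chernoff bounds, with probability $1-o(1)$ every $|G_a|$ lies in $(1\pm\gamma/4)n\pi_a$, and every $I_t$ contains at least $\ell^2$ members of each community. We condition on such labels.

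With probability $1-o(1)$, $\rho$ takes one of $O_\kappa(1)$ values, all in $[Q_\infty,4\ell Q_\infty]$. By a union bound, we may treat $\rho$ as deterministic.

Let $M_{ij}=Q_{g_ig_j}/\sqrt\rho$, including on the diagonal, and let $M_a\in\mathbb R^n$ be the row shared by the vertices of $G_a$. Call $a$ and $b$ *tied* if $|\langle M_a-M_b,v\rangle|\le\ell^{10}$ for every candidate $v$ of the last round.

**Lemma 1.** *With probability $1-o(1)$:*

*(a) $|r_i(v)-\langle M_{g_i},v\rangle|\le w$ for every $i$ and every candidate $v$ of every round;*

*(b) each community meets at most $\ell+2$ final cells, so there are at most $K(\ell+2)$ rounds;*

*(c) any two communities that meet the same final cell are tied.*

**Lemma 2.** *With probability $1-o(1)$, in the last round every tied pair and every cell satisfy*
$$\|B(M_a-M_b)\|^2\lesssim\sqrt K,\qquad\|M_a-M_b\|^2\lesssim K,\tag{4}$$
$$\|J_CMB\|^2\lesssim|C|+m,\qquad\|J_CM\|^2\lesssim\sqrt{n(|C|+m)}.\tag{5}$$

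The third lemma is the hardness certificate. It applies to any model and does not involve the algorithm. For a law $p$ on the labels, write $p(f)=\sum_ap(a)f(a)$.

**Lemma 3.** *Let $Q'$ be a connectivity matrix with $\nu=\min Q'_{ab}(1-Q'_{ab})>0$, and put $S_a=\sqrt{n/\nu}\,Q'_{a:}$. Let $\pi=\sum_yp_y\pi_y$ be a finite mixture, $\gamma\in(0,1]$ and $\delta\le1/100$. Put $\bar S_y=\sum_a\pi_y(a)S_a$ and*
$$\Phi(f)=\sum_yp_y\,\pi_y(f)^2+\gamma\,\pi(f^2).$$
*Suppose that:*

*(T1) $\Phi(S_a-S_b)\le\delta$ whenever $a,b$ lie in the support of the same $\pi_y$;*

*(T2) there are $\lambda_y\ge0$ such that, for all $f$, $y$ and $b$,*
$$\Phi\Big(\sum_a\pi_y(a)f(a)(S_a-\bar S_y)\Big)\le\lambda_y\pi_y(f^2),\qquad\sum_yp_y\pi_y(b)\lambda_y\le\delta\gamma\pi_b.$$

*If $(D+1+K)K^3\le\gamma^3n$, then $\mathrm{Adv}_D(a,b;Q')^2\le60\delta$ for every pair with $\Phi(S_a-S_b)\le\delta$.*

We now deduce the theorem. Fix an outcome on which Lemmas 1 and 2 hold. By Lemma 1(a), vertices with the same label are related, and related vertices have tied labels. By (4), a tied pair violates (3) when $c_0$ is large. It remains to show that it violates (2).

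We apply Lemma 3 to $Q'=\varepsilon Q$. Each final cell $C$ gives a component
$$\pi_C(a)=\frac{|C\cap G_a|}{|C|},\qquad p_C=\Big(1-\frac\gamma2\Big)\frac{|C|}n.$$
The remaining mass $\pi_a-(1-\gamma/2)|G_a|/n$ lies in $[0,\gamma\pi_a]$. We assign it to a component concentrated at $a$, for which $\lambda_y=0$.

If $f=\sum_a\alpha_aS_a$ and $x=\sum_a\alpha_aM_a$, then $(f(g_j))_j=\varepsilon\sqrt{n\rho/\nu}\,x$. Since $\nu\ge\varepsilon Q_\infty/(2\kappa)$,
$$\Phi(f)\le\frac{\varepsilon^2\rho}{\nu}\big(\|Bx\|^2+4\gamma\|x\|^2\big)\lesssim\varepsilon\big(\|Bx\|^2+\gamma\|x\|^2\big).\tag{6}$$
By (4), tied pairs have $\Phi(S_a-S_b)\lesssim\varepsilon\sqrt K$. By Lemma 1(c), this covers all pairs in (T1).

In (T2), the vector corresponding to a cell $C$ is $x=|C|^{-1}(J_CM)^\top(f(g_i))_{i\in C}$. We have $\gamma\sqrt{n(|C|+m)}\le|C|+m$, so (5) and (6) allow
$$\lambda_C\lesssim\varepsilon\,(1+m/|C|).$$
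For fixed $b$, the numbers $p_C\pi_C(b)/\pi_b$ sum to at most 1. Each is at most $|C|/m$, and at most $\ell+2$ are nonzero. Hence
$$\sum_Cp_C\pi_C(b)\lambda_C\lesssim\varepsilon\pi_b=(\varepsilon\sqrt K)\,\gamma\pi_b.$$

Thus (T1) and (T2) hold with $\delta\lesssim\varepsilon\sqrt K=\log^{-c_0}n$. For $D=\sqrt n$ the degree condition reads $(\sqrt n+1+K)K^{9/2}\le n$, which holds. For $c_0$ large, every tied pair therefore has advantage below $1/\log n$. ∎

#### 5.1.1 Conditional law of the copies

The copies are not independent, so we reveal their rows in stages. The rows revealed next may depend on those already seen. Given the labels and the revealed entries, distinct unordered pairs of vertices remain independent.

Consider an unrevealed arc $i\to j$ in a copy of rate $\theta$. Its conditional probability is zero if $i=j$ or if a revealed arc on $\{i,j\}$ is present. Otherwise it is $\theta Q_{g_ig_j}/(1-\vartheta Q_{g_ig_j})$, where $\vartheta\le1$ is the total rate of the revealed arcs on that pair.

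A newly revealed set $I$ of rows of one copy can therefore be written as
$$M_{I:}+\Gamma+Z,$$
where $\Gamma$ is determined by the past and $Z$ is conditionally centered. Moreover
$$|\Gamma_{ij}|\le n^{-1/4}\big(2n^{-1/2}+X_{ij}+1_{i=j}\big),\qquad\mathrm{Var}\,Z_{ij}\le\frac2\theta,\qquad|Z_{ij}|\le\frac1{\theta\sqrt\rho}.$$
With probability $1-o(1)$, all degrees in $X$ are at most $2\sqrt n$. On this one event, in every such decomposition,
$$\max_i\|\Gamma_{i:}\|\le2,\qquad\|\Gamma\|\le5n^{1/4}.\tag{7}$$
The second bound follows from the row and column sums of $|\Gamma_{ij}|$. We do not condition on the degree event: we bound $Z$ first and intersect with it afterwards.

The only dependence within $Z$ is between $Z_{ij}$ and $Z_{ji}$. So for matrices $A,A'$ determined by the past,
$$\mathbb E\|A'ZA\|_F^2\le\frac4\theta\|A'\|_F^2\|A\|_F^2.\tag{8}$$

We also use the matrix Bernstein inequality [21]. Let $T$ be a sum of independent centered matrices, each with dimensions at most $n$ and norm at most $R$. If $\|\mathbb ETT^\top\|$ and $\|\mathbb ET^\top T\|$ are at most $s$, then $\mathbb P(\|T\|>u)\le2n\exp(-u^2/(2s+2Ru/3))$.

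Apply this to $ZA$ as a sum over unordered pairs, bounding $s$ by (8). If $\theta=\ell^{-2}$ and $A$ has at most $n$ columns, then with conditional probability at least $1-n^{-5}$,
$$\|ZA\|\le O(\ell^3)\Big(\|A\|_F+\sqrt{|I|}\,\|A\|+\rho^{-1/2}\max_j\|A_{j:}\|\Big).\tag{9}$$

Finally, take a single row with $\theta=\ell^{-2}$ and a unit vector $v$ determined by the past. The sum $\langle Z_{i:},\bar v\rangle$ has variance at most $2\ell^2$ and terms bounded by $\ell^2$. Bernstein's inequality gives
$$\mathbb P\big(|\langle Z_{i:},\bar v\rangle|>w-3\big)\le e^{-\ell^3}.\tag{10}$$
Truncation costs little, because
$$|\langle M_{g_i},v-\bar v\rangle|\le\sum_{j:|v_j|>\sqrt\rho}\sqrt\rho\,|v_j|\le1.$$
So if (7) holds and the event in (10) does not, the score is within $w$ of $\langle M_{g_i},v\rangle$. We then call the score *accurate*.

#### 5.1.2 Proof of Lemma 1

Scores are at most $\ell^2n$ in modulus, so each round has at most $n^4$ cuts to consider.

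**(a)** Fix $i$ and reveal everything except row $i$ of $Y^{\rm route}$. When the cell $C$ of $i$ is cut, call *minor* the side that receives fewer vertices of $C\setminus\{i\}$, with ties going to the left. Record:

- the rounds in which $i$ goes to the minor side;
- the round and the cut, if any, at which $i$ becomes a cell by itself.

This record determines the whole run. Indeed, in every round other than the one in the second item, the chosen cut is the first that satisfies (1) and leaves a vertex other than $i$ on each side. If there is no such cut, the run stops. This choice does not depend on row $i$, and the record says where $i$ goes.

Each minor move at least halves the number of other vertices in the cell of $i$, so there are at most $\ell+1$ of them. The number of records is thus at most $(\sqrt n+1)^{\ell+1}n^5\le e^{\ell^2}$. Each produces at most $n^2$ candidates, all determined by the revealed data. A union bound in (10) over records, candidates and vertices proves (a).

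**(b)** We first show that $\omega([n])\le4n$ always holds. The initial value is $2n$, and a cut increases it by $\omega(C_L^+\cap C_R^+)$.

Suppose it exceeds $4n$, and consider the first time it does. Then $\omega([n])\le8n$, so $\mu_i\le\ell+3$ for all $i$. Weights only increase, so we may bound all earlier increments by the right side of (1) with the present weights.

Charge each cut to the child that has fewer present cells below it. The halo of that child is the union of the halos of those cells, and each present cell lies below at most $\ell$ charged children. Therefore
$$\omega([n])-2n\le\ell^{-2}\sum_C\omega(C^+)\le\ell^{-2}(\ell+3)\,\omega([n])\le\tfrac12\omega([n]),$$
a contradiction. In particular, $\mu_i\le\ell+2$ throughout.

Next, each community contains a vertex whose halo scores are accurate for all the directions actually used in cuts. To see this, reveal all copies except $Y^{\rm halo}$. There are at most $n^{5\sqrt n}$ sequences of cuts, and each sequence determines its directions. Fix one and reveal the rows of $G_a$ one at a time. By (10), the probability that each of them has a large deviation in some direction is at most $(\sqrt n\,e^{-\ell^3})^{m/2}$. Since $m\ge n^{0.9}$, a union bound over sequences and communities applies.

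Let $i_a\in G_a$ be such a vertex. We claim that $i_a\in C^+$ whenever $G_a$ meets $C$. If $G_a$ meets $C_L$, then (a) gives $\langle M_a,v\rangle\le\tau+w$, and so $z_{i_a}(v)\le\tau+2w$. The right side is symmetric, and the claim follows by induction. Hence $G_a$ meets at most $\mu_{i_a}\le\ell+2$ cells.

**(c)** Since $K(\ell+2)<\lfloor\sqrt n\rfloor$, the algorithm stops because no cut is admissible. Suppose two communities meeting $C$ are not tied. By (a), two vertices of $C$ have routing scores more than $\ell^{10}-2w$ apart for some candidate.

Between these scores, choose $4\ell^4+2$ integer thresholds spaced $5w$ apart. Each gives two nonempty cells, so each violates (1). The corresponding sets $C_L^+\cap C_R^+$ are therefore nonempty, and they are pairwise disjoint.

For at least $2\ell^4+1$ thresholds, the minimum in (1) is attained on the same side, say the left. Along these thresholds, $\omega(C_L^+)$ starts at 1 or more and grows by a factor of at least $1+\ell^{-3}$ at each step. It reaches $(1+\ell^{-3})^{2\ell^4}\ge n^2>4n$, a contradiction. ∎

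#### 5.1.3 Proof of Lemma 2

Reveal $Y^{\rm spec}$, $Y^{\rm route}$ and $Y^{\rm halo}$ first, and the other rows when the algorithm needs them. We establish the noise bounds for every round $t\le K(\ell+2)$, and then use them in the last round.

For a cell $C$, write $c=|C|+m$. By Lemma 1(c), every final cell and every final candidate satisfy
$$\|J_CMv\|\le\ell^{10}\sqrt c.\tag{11}$$

**Probes and the bounds (4).** By (7) and (9) with $A=I$, we have $\|Y^{\rm spec}-M\|\le\ell^4\sqrt n$. So $\dim E\le K$, and $\|M(I-B')\|\le2\ell^4\sqrt n$. Each row $M_a$ occurs at least $m/2$ times, which gives
$$\|(I-B')M_a\|^2\lesssim K.\tag{12}$$

Fix $t,a,b$ and put $x=B'(M_a-M_b)$. Reveal the rows $I_t$ of $Y^{\rm probe}$ one at a time. By (8) and Markov's inequality, each satisfies
$$\|B'Z_{i:}\|\le4\ell\sqrt{\operatorname{rank}B'},\qquad|\langle Z_{i:},x\rangle|\le4\ell\|x\|$$
with conditional probability at least $1/2$. Except with probability $2^{1-\ell^2}$, this holds for some $i\in G_a$ and some $j\in G_b$. A union bound covers all $t,a,b$.

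The probe $y$ built from $i$ and $j$, before normalization, then satisfies
$$\|y\|\lesssim\|x\|+\sqrt K,\qquad\langle M_a-M_b,y\rangle=\langle x,y\rangle\ge\|x\|^2-(8\ell+4)\|x\|.$$
If $a,b$ are tied, then $\langle x,y\rangle\le\ell^{10}\|y\|$ in the last round. Hence $\|x\|^2\lesssim\sqrt K$. Together with (12), this proves (4).

**Degree profiles.** Put $R=J_CMB$ and $\sigma=\|R\|$. Reveal $V_1^t$ and then $V_2^t$, and write $A_k=R+\Gamma_k+Z_k$. Here the bias and the noise have been multiplied by $J_C$ on the left and $B$ on the right.

These matrices have rank at most $t\lesssim K$, and $4/\theta\lesssim K$. Apply (8) and Markov's inequality at level $(K\ell^2)^{-2}$ to get
$$\|Z_1\|_F\lesssim K^2\sqrt c,\qquad\|R^\top Z_1\|\lesssim K^{5/2}\sigma,$$
$$\|A_1^\top Z_2\|\lesssim K^2\|A_1\|_F\lesssim K^{5/2}(\sigma+n^{1/4})+K^4\sqrt c.$$
The total failure probability over all rounds and cells is $O(\ell^{-2})$. Now
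$$A_1^\top A_2-R^\top R=(\Gamma_1+Z_1)^\top R+A_1^\top(\Gamma_2+Z_2).$$
Both $K^4$ and $K^2n^{1/4}$ are at most $n^{0.45}\le\sqrt c$. With (7), the norm of this difference is $\lesssim\sigma\sqrt c+c$.

If that norm is at least $\sigma^2/4$, then $\sigma^2\lesssim c$. Otherwise the candidate $v$ lies in the range of $B$ and satisfies $\|R^\top Rv\|\ge\sigma^2/2$. Then $\|J_CMv\|=\|Rv\|\ge\sigma/2$, and (11) again gives $\sigma^2\lesssim c$.

**Common neighbors.** Let $C_0\supseteq C$ be the earliest ancestor of $C$, possibly $C$ itself, with the same value of $h$. Then $|C_0|\le2|C|$. When $C_0$ is created, its rows in $U_1^h$ and $U_2^h$ are unrevealed, because its vertices have so far been in cells with larger $h$.

Reveal these rows, with noise matrices $Z_1$ and then $Z_2$. Applying (9) with $A=I$ and $A=B^*$ gives
$$\|Z_k\|\lesssim\sqrt n,\qquad\|Z_kB^*\|\lesssim\sqrt c.$$
By the scalar Bernstein inequality, every column of $Z_1$ has squared norm $\lesssim c+1/\rho$, with probability at least $1-n^{-5}$. The Assumption gives $1/\rho\le n/\sqrt K=\sqrt{nm}$. So (9) with $A=Z_1^\top$ gives
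$$\|Z_2Z_1^\top\|\lesssim\sqrt{nc}+\sqrt{c/\rho}+1/\rho\lesssim\sqrt{nc}.$$
At most $2\sqrt n$ cells are ever created, so these bounds hold for all of them. They survive restriction to the rows of $C$ and centering.

Put $R=J_CM=RB^*$ and $\sigma=\|R\|$. Using (7) and $n^{1/4}\le\sqrt c$, we obtain
$$\|A_1\|\lesssim\sigma+\sqrt n,\qquad\|RA_1^\top-RR^\top\|+\|A_1A_2^\top-RR^\top\|\lesssim\sigma\sqrt c+\sqrt{nc}.$$
If the last sum of norms is at least $\sigma^2/8$, then $\sigma^2\lesssim\sqrt{nc}$. Otherwise $\|RR^\top u\|\ge3\sigma^2/4$, and so $\|RA_1^\top u\|\ge\sigma^2/2$. By (11),
$$\sigma^2\lesssim\sqrt c\,\|A_1^\top u\|\lesssim\sqrt c\,(\sigma+\sqrt n),$$
and again $\sigma^2\lesssim\sqrt{nc}$. This proves (5). ∎

#### 5.1.4 Proof of Lemma 3

We start with a general bound that is also used for Theorem 2.

Consider a finite ordered set of latent variables, one of which is the *root*. Let $(\xi_u,\xi_u')$ be independent pairs. For each non-root $u$, the two entries have the same law but may be dependent. At the root, both are constants. Write $\xi^A$ for $\xi$ with the variables in $A$ replaced by their primed versions.

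Each pair $e$ of vertices has an edge probability $P_e(\xi)$ that involves at most three variables, with $P_e(1-P_e)\ge\nu$. Edges are independent given the latent variables. Let $\mathbb P_0$ be the law under $\xi$, and $\mathbb P_1$ the law with only the root primed.

Take a set $H$ of pairs and give each $e\in H$ an *owner* $o(e)$ among its variables. Start with only the root reached. Repeatedly process the first reached variable not yet processed: collect the pairs it owns, and declare their variables reached. Call $H$, with its owners, an *exploration* if this collects all of $H$. Let $A(e)$ be the set of variables of $e$ processed after $o(e)$, and put
$$c_H=\prod_{e\in H}\Big[P_e\big(\xi^{A(e)\cup\{o(e)\}}\big)-P_e\big(\xi^{A(e)}\big)\Big].$$

**Lemma 4.** *For every polynomial $f$ of degree at most $D$,*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\mathrm{Var}_0(f)\sum_{1\le|H|\le D}\Big(\frac3\nu\Big)^{|H|}\,\mathbb E\big[\mathbb E[c_H\mid\xi]^2\big],$$
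*where the sum is over explorations.*

*Proof.* For a set $\alpha$ of pairs, write $X^\alpha=\prod_{e\in\alpha}X_e$. We claim that
$$\mathbb E_1X^\alpha=\sum_{H\subseteq\alpha}\mathbb E\Big[c_H\prod_{e\in\alpha\setminus H}P_e(\xi)\Big].\tag{13}$$
The left side is the mean of $\prod_{e\in\alpha}P_e$ with the root $u$ primed. Write each factor that involves $u$ as
$$P_e(\xi)+\big[P_e(\xi^{\{u\}})-P_e(\xi)\big]$$
and expand. In each term, $u$ collects the pairs for which the bracket was chosen.

In a given term, let $u$ now be the next variable to process. Its primed version does not yet occur, so replacing $\xi_u$ by $\xi'_u$ throughout leaves the expectation unchanged. Do so, and expand the uncollected factors involving $u$ in the same way. Continuing until no reached variable is unprocessed produces each exploration exactly once, which proves (13).

Let $\eta_e=(X_e-P_e)/(P_e(1-P_e))$ and
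$$\Psi=\sum_{1\le|H|\le D}\mathbb E[c_H\mid\xi]\prod_{e\in H}\eta_e .$$
Given $\xi$, the $\eta_e$ are independent and centered, with $\mathbb E\eta_eX_e=1$ and $\mathbb E\eta_e^2\le1/\nu$. So $\mathbb E_0\Psi=0$, and (13) gives $\mathbb E_0[\Psi f]=\mathbb E_1f-\mathbb E_0f$. Products over different sets of pairs are orthogonal, and each set carries at most $3^{|H|}$ explorations. The Cauchy–Schwarz inequality finishes the proof. ∎

To prove Lemma 3, let the variables be the labels. The root has $(g_1,g_1')=(b,a)$, and anchors have $g'=g$. For any other vertex $j$, draw $y_j$ with law $(p_y)$, and then draw $g_j,g_j'$ independently from $\pi_{y_j}$. By Jensen's inequality, it is enough to bound the second moment of $\mathbb E[c_H\mid g,y]$.

Direct each pair of $H$ away from its owner. A pair owned by an anchor makes $c_H$ zero, so assume there is none. For every non-root, non-anchor vertex, keep the arc by which it is first reached. These arcs form a tree rooted at 1, with $t$ arcs, say. Call the other $r$ arcs *extra*.

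A tree arc $i\to j$ contributes the factor $\sqrt{\nu/n}\,(S_{g_i'}-S_{g_i})(g_j')$. An extra arc $i\to j$ contributes
$$\sum_{a'}\big(Q'_{g'_ia'}-Q'_{g_ia'}\big)1\{h_j=a'\},$$
where $h_j$ is either $g_j$ or $g'_j$, as determined by $H$. Since $\Phi(S_{g'_i}-S_{g_i})\le\delta$ and $\pi_{a'}\ge1/K$, each difference has modulus at most $\zeta=\sqrt{\nu K\delta/(\gamma n)}$.

Expanding the extra arcs therefore gives at most $K^r$ terms. Each equals $\zeta^r$ times the tree factors times a product $\prod_j\phi_j(g_j,g_j')$ with $|\phi_j|\le1$. Moreover $\phi_j\equiv1$ outside a set of at most $2r$ *marked* vertices.

Fix one such term. For each non-root vertex $j$ of the tree, define a random linear functional by
$$F_j(f)=\sum_{a'}\pi_{y_j}(a')f(a')\,\phi_j(g_j,a')\prod_{l\text{ child of }j}F_l(S_{a'}-S_{g_j}).$$
It depends only on the variables $(g,y)$ in the subtree at $j$. Suppose that subtree has $t_j$ arcs and $s_j$ marked vertices. We claim that
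$$\mathbb EF_j(f)^2\le\beta_j\Phi(f),\qquad\text{where }\beta_j=(4\delta)^{t_j}\gamma^{-s_j}.\tag{14}$$

We argue by induction. Let $j$ have $k\ge0$ children, and put $\Theta=\prod_l\delta\beta_l$. The functionals $F_l$ are independent of one another and of $(g_j,y_j)$. If $j$ is marked, Jensen's inequality and (T1) give
$$\mathbb EF_j(f)^2\le\Theta\,\pi(f^2)\le\Theta\,\Phi(f)/\gamma.$$

If $j$ is unmarked, condition on $g_j$ and $y=y_j$, and write
$$S_{a'}-S_{g_j}=(S_{a'}-\bar S_y)+(\bar S_y-S_{g_j}).$$
By convexity, $\Phi$ is at most $\delta$ on both parts. Expand the product into $2^k$ terms.

- The term that uses only second parts has conditional second moment at most $\Theta\,\pi_y(f)^2$.
- Any other term uses the first part for some child $l$. It has the form $F_l\big(\sum_{a'}\pi_y(a')\tilde f(a')(S_{a'}-\bar S_y)\big)$, where $\tilde f$ is $f$ times the factors of the other children. Integrate over $F_l$ using (T2), and then over the other children. The conditional second moment is at most $(\Theta/\delta)\lambda_y\pi_y(f^2)$. By (T2), its average over $y$ is at most $\Theta\gamma\pi(f^2)$.

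So each term has second moment at most $\Theta\Phi(f)$. Minkowski's inequality gives $\mathbb EF_j(f)^2\le4^k\Theta\Phi(f)$, which proves (14).

The conditional mean of the whole term is $\zeta^r(\nu/n)^{t/2}\prod_lF_l(S_a-S_b)$, up to a constant of modulus at most 1. Here the product is over the children of the root. Consequently
$$\mathbb E\big[\mathbb E[c_H\mid g,y]^2\big]\le\Big(\frac{4\delta\nu}n\Big)^t\Big(\frac{\nu\delta K^3}{\gamma^3n}\Big)^r.$$

There are at most $\binom nt(t+1)^{t-1}\le(en)^t$ trees. The extra arcs form a subset of at most $(t+1)(D+1+K)$ ordered pairs. Lemma 4 and the condition on $D$ now give
$$\mathrm{Adv}_D^2\le\sum_{t\ge0}(12e\delta)^t\Big(1+\frac{3\delta K^3}{\gamma^3n}\Big)^{(t+1)(D+1+K)}-1\le\frac{e^{3\delta}}{1-12e^{1+3\delta}\delta}-1\le60\delta.\qquad∎$$

### 5.2 Proof of Theorem 2

Write $g_i=(a_i,x_i)$ and $\beta=d/(nK)$. With probability $1-o(1)$, every class has $(1+o(1))n/L$ vertices.

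#### 5.2.1 Proof of part 1

The degree of a vertex in class $a$ is binomial with mean $\frac{n-1}nd\big(1+\frac{a+(L+1)/2}K\big)$. Consecutive means differ by about $d/K$, while all deviations are $O(\sqrt{d\log n})$ with high probability. For $c_1$ large, the degrees therefore reveal every $a_i$. Put
$$\tilde X_{ij}=X_{ij}-\frac dn\Big(1+\frac{a_i+a_j}K\Big).$$
Given the labels, its mean is $\beta W_{a_ia_j}x_ix_j$.

**Known $W$.** Let $A_{ij}=W_{a_ia_j}\tilde X_{ij}$ for $i\ne j$, and $A_{ii}=\beta$. Then $A=\beta xx^\top+Z$. By the matrix and scalar Bernstein inequalities, with high probability
$$\|Z\|+\|Zx\|_\infty=O(\sqrt{d\log n})<d/K=\beta n.$$
We use the usual dual certificate, as in [22]. With $\Lambda=\mathrm{diag}(x_i(Ax)_i)$, the matrix $\Lambda-A$ annihilates $x$ and is positive definite on $x^\perp$. So $xx^\top$ is the unique maximizer of $\langle A,T\rangle$ over $T\succeq0$ with unit diagonal.

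**Unknown $W$.** Run this program for every $W'$, and keep the pairs $(W',x')$ for which it returns $x'x'^\top$. The true pair is among them. Select one that maximizes
$$\sum_{a_i<a_j}W'_{a_ia_j}x'_ix'_j\tilde X_{ij}.$$
Flipping all signs in a class, together with the corresponding row and column of $W'$, changes neither this sum nor the partition. So we may assume that the fraction $\alpha_a$ of wrong signs in each class is at most $1/2$.

Suppose there are $k$ wrong signs and $r$ wrong entries $W'_{ab}$ with $a<b$. Between classes $a$ and $b$, the fraction of wrong products $W'_{ab}x_i'x_j'$ is at least $\max(\alpha_a,\alpha_b)$. It is at least $1/2$ if $W'_{ab}$ is wrong. In total, at least $(k+r)n/16$ products are wrong.

By Bernstein's inequality, this competitor scores as well as the truth with probability at most $\exp(-(k+r)d/(112K^2))\le n^{-3(k+r)}$. There are at most $n^{k+r}$ competitors with given $k$ and $r$. Summing over $k+r\ge1$ gives $o(1)$. ∎

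#### 5.2.2 Proof of part 2

Condition on the classes, which have the same law under both hypotheses. Apply Lemma 4 with variables $x_i$ and $W_{ab}$, $a\le b$, and root $x_1$. The signs of the root and the anchors are constants. All other primed variables are independent copies. By the Cauchy–Schwarz inequality and the law of total variance, $\mathrm{Adv}_D^2$ is at most the average over the classes of the sum in Lemma 4.

We have $|c_H|\le(2\beta)^{|H|}$ and $\nu\ge d/(2n)$. If a non-constant variable occurs in exactly one pair of $H$, it is reached through that pair. It then enters $c_H$ once, as a primed factor, and $\mathbb E[c_H\mid\xi]=0$. So a contributing set of $r$ pairs has three properties:

- each of its vertices, other than the root and the anchors, has degree at least 2;
- the number $\mu_{ab}$ of its pairs between classes $a\le b$ is never 1;
- the class pairs it uses form a connected graph containing class 1, so at most $r/2$ other classes occur.

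Let $N_r$ be the expected number of such sets. Each has at most $3^r$ choices of owners, so
$$\mathrm{Adv}_D^2\le\sum_{r=1}^D\Big(\frac{72d}{nK^2}\Big)^rN_r.\tag{15}$$

We now bound $N_r$. With $z=r/(r+K)$, the number of possible sets of classes is at most
$$z^{-r/2}(1+z)^L\le e^r(1+K/r)^{r/2}.$$
Let $d_a\ge1$ be the number of endpoints in a class $a$ that occurs. These numbers sum to $2r$, so there are at most $4^r$ sequences $(d_a)$.

Given $(\mu_{ab})$, list the pairs of each class pair in order, and assign a vertex to each endpoint. Every set arises at least $\prod\mu_{ab}!$ times. Class $a$ uses $v\le d_a/2$ ordinary vertices, and at most three vertices among the root and the anchors. Since $d_a\le2K^2\le n/L$, the expected number of assignments is at most
$$\prod_a\sum_{v\le d_a/2}\frac{(n/L)^v}{v!}(v+3)^{d_a}\le\prod_a(4e)^{d_a}\Big(\frac{nd_a}L\Big)^{d_a/2}=\Big(\frac{16e^2n}L\Big)^r\prod_{a\le b}(d_ad_b)^{\mu_{ab}/2}.$$

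It remains to sum over the multiplicities. Use $\sum_{\mu\ne1}y^\mu/\mu!=e^y-y\le e^{y^2}$ with $y=\sqrt{d_ad_b/r}$. This gives
$$\sum_{\substack{\sum\mu_{ab}=r\\\mu_{ab}\ne1}}\ \prod_{a\le b}\frac{(d_ad_b)^{\mu_{ab}/2}}{\mu_{ab}!}\le r^{r/2}\exp\Big(\sum_{a\le b}\frac{d_ad_b}r\Big)\le r^{r/2}e^{4r}.$$
Altogether, $N_r\le\big(O(1)\,\frac nK\sqrt{K+r}\big)^r$. So (15) is bounded by a geometric series with ratio $O(d\sqrt{K+D}/K^3)$. Taking $c_1$ large proves the claim. ∎

#### 5.2.3 Proof of part 3

The Assumption holds with $\kappa=3$, so Lemmas 1 and 2 apply. It is enough to show that no two distinct communities are tied.

Put $s^2=4n\beta^2/\rho$. Then $s^2\ge d/(3\ell K^2)$, which exceeds $\sqrt K$ by an arbitrarily large power of $\ell$ when $c_1$ is large.

Take two communities in different classes. By Hoeffding's inequality for the signs, with high probability the difference of their rows in $M$ has a projection of length at least $s/4$ on the constant vector, simultaneously for all such pairs. The constant vector lies in the range of $B$, so by (4) the pair is not tied. By Lemma 1(c), every final cell lies within one class.

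Let $k_C$ be the number of vertices of $C$ that carry its less frequent sign. Then $\|J_CM\|^2\ge s^2k_C/2$. Since $|C|\le3m$, (5) gives $k_C\lesssim m\sqrt K/s^2$. There are at most $K(\ell+2)$ cells, so $\sum_Ck_C\le n/8$ for $c_1$ large.

Finally, let $y=M_{(a,+)}-M_{(a,-)}$. This vector is constant on communities, with entries $\pm s/\sqrt n$. Changing at most $n/8$ of its entries makes it constant on cells, so $\|(I-B)y\|^2\le s^2/2$. Hence $\|By\|^2\ge s^2/2$, and by (4) the two communities of class $a$ are not tied either. ∎
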